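\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\ltot}{l_{\mathit{tot}}}
\newcommand{\lmax}{l_{\mathit{max}}}
\newcommand{\lmaxi}{l_{\mathit{max},i}}
\newcommand{\cmax}{c_{\mathit{max}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Shorter Wait: Geographically Distributed Load Balancing in Fewer Pairwise Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of $m$ servers has to distribute its requests so as to minimize the sum of processing times and network latencies. Skowron and Rzadca analyzed an algorithm in which random pairs of servers communicate. Their bound on the expected number of exchanges that reduce the error from $e_i$ to $e_d$ is $O(m^3L\ltot^2e_i/e_d^2)$, where $\ltot$ is the total load and $L$ bounds the second derivative of a server's total processing time.

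We give a new algorithm that uses the same random pairs and the same message size. With capacities at most $\lmax$, it needs $\tO(m+m\sqrt{L\lmax\ltot/e_d})$ exchanges if the optimum leaves a constant fraction of every capacity unused, and at most $\tO(m^2)$ more otherwise.

The algorithm also works without smoothness. Let the total processing times be any non-decreasing, convex, Lipschitz functions, with hard capacities. Then cost $(1+\epsilon)\mathrm{OPT}+e_d$ is reached in $\tO(m/\sqrt\epsilon)$ expected exchanges when all local loads are scaled by one uniformly random factor from $[1/2,1]$. It is reached in $\tO(m/\epsilon)$ expected exchanges on every instance whose latencies are within a constant factor of a metric. These two bounds depend only polylogarithmically on the loads, slopes, latencies and $1/e_d$. In return, the servers use more memory and local computation, and all of them must take part.
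\end{abstract}

\section{Introduction}

Users do not like to wait, whether for a busy server or for a distant one. A service with data centers on several continents has to trade one kind of waiting against the other. It also has to find the right trade quickly, because demand keeps changing. This is hard for a large system: there are $m^2$ latencies between $m$ servers, and each server measures only its own.

Skowron and Rzadca~\cite{SR14}, extending their work on linear load functions~\cite{SR13}, proposed a gossip algorithm for this task, called MinE. In each \emph{step}, two random servers exchange $O(m)$ numbers and redistribute optimally the requests assigned to the two of them. The main convergence theorem of~\cite{SR14} bounds the expected number of steps from error $e_i$ to error $e_d$ by
\begin{equation}\label{eq:old}
O\!\left(\frac{m^3\,\ltot^2\,(U_1+\lmax U_2)\,e_i}{e_d^2}\right).
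\end{equation}
Here $\ltot$ is the total load, $\lmax$ is the largest capacity, and $U_1,U_2$ bound the first two derivatives of the load functions. We keep the problem and the way the servers communicate, and we change what they tell each other. Our servers gradually publish a small set of useful latencies, and each of them optimizes over what has been published.

Several lines of work are related. Random coordinate descent on pairs has error $O(1/t)$ after $t$ iterations for linearly coupled problems~\cite{NP,NNG}, with constants proportional to the smoothness of the objective. Balseiro et al.~\cite{BMW} study the stability of gradient-based routing under delayed feedback. Ahmadian et al.~\cite{ALPZ} and Bernstein et al.~\cite{BGW} balance loads in $\mathrm{poly}(\log m/\epsilon)$ synchronous rounds. In one such round every link may carry a message, and the general packing--covering solver of~\cite{BGW} may exceed capacities by a factor $1+\epsilon$.

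The broadcast congested clique is closer to our setting, as one of its rounds can be simulated in $O(m\log m)$ steps. In that model Forster and de Vos~\cite{FdV} find exact minimum-cost flows with linear costs in $\tO(\sqrt m)$ rounds, which amounts to $\tO(m^{3/2})$ steps. Our bounds are near-linear in $m$ but polynomial in the accuracy, so we do not claim to improve on such methods at very high accuracy. Becker et al.~\cite{BFKL} approximate undirected transshipment in $\mathrm{poly}(\log m/\epsilon)$ rounds, and Grunau et al.~\cite{GKZ} obtain a $1/\epsilon$ dependence in related models. In transshipment, however, the final loads are prescribed, whereas here they must be chosen.

Our algorithm descends from Clarkson's method~\cite{Cla}, which samples constraints and doubles the weights of the violated ones. Its gossip implementation by Hinnenthal et al.~\cite{HSS} takes a number of rounds proportional to the dimension, which here is of order $m$. The closest work is Assadi's matching algorithm~\cite{Ass}; see~\cite{OV} for a version for linear programs. On $m$ vertices it draws a fresh sample of $\tO(m/\epsilon)$ edges in each of $O(\log m/\epsilon)$ iterations. We take from these works the doubling rule, the union bound over dual solutions, and the averaging argument of Lemma~\ref{lem:average}.

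We add two ideas. First, we keep all samples and draw only violated constraints, so that an iteration publishes $O(m\log m)$ numbers in expectation at any accuracy. Second, we sort the dual solutions instead of averaging them. Let $\Phi(\lambda)$ be the optimal cost when all local loads are multiplied by $\lambda$. Sorting shows that after $\tO(1/\delta)$ iterations the cost is essentially at most
\[
\tfrac12\bigl(\Phi(1-\delta)+\Phi(1+\delta)\bigr)
\]
(Theorem~\ref{thm:midpoint}). Convergence is therefore governed by the curvature of one convex function of one variable. Sorting uses the classical lattice structure of assignment prices~\cite{SS}, and the comparison with another level of demand is in the spirit of~\cite{RT}.

\medskip
\textbf{Our results.} All bounds count expected steps. The notation $\tO$ hides powers of $\log m$ and of a logarithm $\Lambda$ of the numerical data, defined in Section~\ref{sec:model}. Latencies are finite, and capacities are always respected exactly.
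(i)~For the smooth load functions of~\cite{SR14}, error $e_d$ is reached in
\[
\tO\!\left(m+m\sqrt{\frac{(U_1+\lmax U_2)\,\lmax\ltot}{e_d}}\right)
\]
steps if the optimum leaves a constant fraction of each capacity unused. Without this condition, $\tO(m^2)$ further steps suffice (Theorem~\ref{thm:smooth}).
(ii)~For arbitrary non-decreasing, convex, Lipschitz total processing times, cost $(1+\epsilon)\mathrm{OPT}+e_d$ is reached in $\tO(m/\sqrt\epsilon)$ steps on average over $\lambda\in[1/2,1]$. Everything except this one scalar is worst-case (Theorem~\ref{thm:typical}).
(iii)~For the same functions, and latencies within a factor $\beta$ of a metric, the same guarantee takes $\tO(\beta m/\epsilon)$ steps at every feasible demand (Theorem~\ref{thm:metric}).
(iv)~A better analysis of MinE could not give (i). From a suitable initial assignment it needs $\Omega(m^2/a)$ steps to reach error $a/2$ per request, where our algorithm needs $\tO(m/\sqrt a)$ (Proposition~\ref{prop:mine}).

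The savings are in communication. Each of our servers stores everything that has been published and solves a flow problem in every iteration, while MinE stores $O(m)$ numbers per server. Moreover, one unavailable server delays our algorithm, whereas MinE continues with the others.

\section{Preliminaries}

We use the single-hop model of~\cite{SR14}, with weaker assumptions on the load functions.

\subsection{Model}\label{sec:model}

\noindent\textbf{Servers and assignments.}\quad
There are $m\ge2$ servers. Server $k$ has local load $n_k\ge0$ and a finite capacity $l_{\mathit{max},k}>0$. We write $\ltot=\sum_kn_k$ and $\lmax=\max_i\lmaxi$, and we assume $\ltot\le\sum_i\lmaxi$. An \emph{assignment} is a matrix $r\ge0$ with $\sum_ir_{ki}=n_k$ whose \emph{loads} $l_i=\sum_kr_{ki}$ satisfy $l_i\le\lmaxi$.

\medskip\noindent\textbf{Load functions.}\quad
Under load $l$, a request on server $i$ takes time $f_i(l)$ on average, so the total processing time is $h_i(l)=lf_i(l)$. Our standing assumption is that $h_i$ is convex and non-decreasing on $[0,\lmaxi]$, with $h_i(0)=0$ and Lipschitz constant at most $U_0$. In~\cite{SR14}, each $f_i\ge0$ is convex, non-decreasing and twice differentiable, with $f_i'\le U_1$ and $f_i''\le U_2$. Our assumption then holds with $U_0=\max_if_i(0)+2\lmax U_1$, and in addition $h_i''\le2U_1+\lmax U_2$.

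\medskip\noindent\textbf{Communication delays.}\quad
Each ordered pair $(k,i)$ is a \emph{link}, with a finite latency $c_{ki}\ge0$. The largest latency is $\cmax$. We assume neither symmetry nor the triangle inequality unless we say so.

\medskip\noindent\textbf{Problem formulation.}\quad
The cost of an assignment is
\[
C(r)=\sum_ih_i(l_i)+\sum_{k,i}c_{ki}r_{ki}.
\]
\begin{definition}[Optimal cost at a demand level]
For $\lambda\ge0$, $\Phi(\lambda)$ is the least cost of an assignment of the local loads $\lambda n_1,\dots,\lambda n_m$, or $\infty$ if there is none. The error of an assignment $r$ of the original loads is $C(r)-\Phi(1)$.
\end{definition}
Mixing assignments shows that $\Phi$ is convex, and scaling them down shows that it is non-decreasing. Given the desired error $e_d>0$, we fix
\[
\eta=\frac{e_d}4,\qquad Q=m\lmax(U_0+\cmax),\qquad \Lambda=\log_2\Bigl(2+\frac Q\eta\Bigr),\qquad K=\lceil\log_2m\rceil+1.
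\]
No assignment costs more than $Q$.

\medskip\noindent\textbf{Steps.}\quad
Initially server $k$ knows $m$, the parameters of the algorithm, its own index, load, capacity and load function, and the latencies $c_{k1},\dots,c_{km}$. In each step an independent, uniformly random pair of distinct servers exchanges $O(m)$ real numbers. As in~\eqref{eq:old}, we count steps and treat local computation as exact. We say that cost $x$ is \emph{reached} once all servers have computed one and the same assignment of cost at most $x$. A given server waits $m/2$ steps on average for its first exchange, so a linear dependence on $m$ is unavoidable.

\subsection{Motivation}

In the queuing model $f_i(l)=1/(\mu_i-l)$ and $\lmaxi<\mu_i$. The constant $U_2$, and with it the bound~\eqref{eq:old}, grows like $(\mu_i-\lmaxi)^{-3}$. The bounds of Theorems~\ref{thm:typical} and~\ref{thm:metric} are only polylogarithmic in this quantity. They also apply directly to convex piecewise linear functions fitted to measurements, which have no bounded second derivative.

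\section{Characterization of the problem}

This section collects four facts that do not involve the algorithm. The first is standard duality. \emph{Prices} are vectors $u,p\in\mathbb R^m$. They are \emph{feasible} for a latency matrix $b$ if $u_k\le p_i+b_{ki}$ for all links. Their value at demand level $\lambda$ is
\[
D_\lambda(u,p)=\lambda\sum_kn_ku_k-\sum_ih_i^*(p_i),\qquad\text{where }h_i^*(x)=\max_{0\le l\le\lmaxi}\bigl(xl-h_i(l)\bigr).
\]

\begin{lemma}\label{lem:dual}
Let $b$ have entries in $[0,\cmax]$. If $(u,p)$ is feasible for $b$, then every assignment of the loads $\lambda n$ costs at least $D_\lambda(u,p)$ under the latencies $b$. For $\lambda=1$, the optimal cost equals $D_1(u,p)$ for some feasible prices with $0\le u_k\le U_0+\cmax$ for all $k$.
\end{lemma}
\begin{proof}
The first claim follows from $h_i(l_i)\ge p_il_i-h_i^*(p_i)$ and $\sum_{k,i}r_{ki}(p_i+b_{ki})\ge\lambda\sum_kn_ku_k$.

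Each $h_i$ extends to a finite convex function on $\mathbb R$, and all constraints are linear. Hence Lagrange multipliers exist~\cite[Theorem~28.2]{Roc}, and those of the equations $\sum_ir_{ki}=n_k$ and $\sum_kr_{ki}=l_i$ give feasible prices that attain the optimal cost.

We modify them without losing feasibility or value. First raise every negative $p_i$ to $0$; this is free, since $h_i^*$ vanishes on $(-\infty,0]$. Next, if $s=\min_ip_i-U_0$ is positive, subtract $s$ from all prices. As $h_i^*$ has slope $\lmaxi$ on $[U_0,\infty)$, the value changes by $s(\sum_i\lmaxi-\ltot)\ge0$. Finally raise $u_k$ to $\min_i(p_i+b_{ki})$, which lies in $[0,U_0+\cmax]$.
\end{proof}

Given $W$ pairs of prices $(u^t,p^t)$, we sort each coordinate separately. We write $u_k^{(j)}$ for the $j$-th smallest of the numbers $u_k^t$, and define $p_i^{(j)}$ likewise.

\begin{lemma}\label{lem:sort}
We have $\sum_jD_1(u^{(j)},p^{(j)})=\sum_tD_1(u^t,p^t)$. If an inequality $u_k^t\le p_i^t+x$ fails for at most $s$ indices $t$, then $u_k^{(j-s)}\le p_i^{(j)}+x$ whenever $s<j\le W$.
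\end{lemma}
\begin{proof}
The identity holds because $D_1$ is a sum of functions of single coordinates. At least $j$ indices satisfy $p_i^t\le p_i^{(j)}$, and at least $j-s$ of them also satisfy $u_k^t\le p_i^t+x$. Thus at least $j-s$ of the numbers $u_k^t$ are at most $p_i^{(j)}+x$.
\end{proof}

A load function need not have a short description. The next lemma provides one. It is a multiplicative form of a classical fact on approximating convex functions by chords; see, e.g.,~\cite{Rote}.

\begin{lemma}\label{lem:pieces}
For $\sigma\in(0,1]$, each $h_i$ has a piecewise linear interpolant $\tilde h_i$ on $[0,\lmaxi]$ with $O(\Lambda/\sigma)$ pieces such that
\[
h_i\le\tilde h_i\le(1+\sigma^2)h_i+\eta/m.
\]
If $h_i$ is twice differentiable with $h_i''\le L$, then also $\tilde h_i(l)\le h_i(l)+\sigma^2Ll^2+\eta/m$.
\end{lemma}
\begin{proof}
Write $h=h_i$, with one-sided derivatives $h'_-$ and $h'_+$. The first piece is $[0,x_0]$, where $x_0$ is the largest point with $h(x_0)\le\eta/m$. On it the interpolation error is at most $\eta/m$. If $x_0<\lmaxi$, then $h(x_0)=\eta/m$ and $h'_+(x_0)\ge\eta/(m\lmax)$.

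Given $x_j<\lmaxi$, let $x_{j+1}$ be the largest $x\in(x_j,\lmaxi]$ with
\[
h(x)\le(1+\sigma)h(x_j)\qquad\text{and}\qquad h'_-(x)\le(1+\sigma)h'_+(x_j).
\]
It exists because $h'_-$ is left-continuous and tends to $h'_+(x_j)>0$ as $x\downarrow x_j$. Unless $x_{j+1}=\lmaxi$, maximality implies that $h$ or $h'_+$ grows by a factor of at least $1+\sigma$ from $x_j$ to $x_{j+1}$. Their product lies between $\eta^2/(m^2\lmax)$ and $U_0^2\lmax$, whose ratio is at most $(Q/\eta)^2$. This bounds the number of pieces.

For $l\in[x_j,x_{j+1}]$, convexity gives
\[
0\le\tilde h_i(l)-h(l)\le(x_{j+1}-x_j)\bigl(h'_-(x_{j+1})-h'_+(x_j)\bigr).
\]
The right side is at most $\sigma(x_{j+1}-x_j)h'_+(x_j)\le\sigma(h(x_{j+1})-h(x_j))\le\sigma^2h(l)$. Since $h(x)/x$ is non-decreasing, $x_{j+1}\le(1+\sigma)x_j$. So if $h''\le L$, the right side is also at most $L\sigma^2l^2$.
\end{proof}

The functions $\tilde h_i$ satisfy the standing assumption with the same $U_0$. Let $\tPhi$ be the optimal cost for these functions and the true latencies. Then
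\begin{equation}\label{eq:tphi}
\Phi\le\tPhi\le(1+\sigma^2)\Phi+\eta.
\end{equation}

The last fact is that a convex function bends sharply in few places. Put $\Psi=\tPhi+\eta$. For $\delta\in(0,1/2]$, call a level $\lambda\in[1/2,1]$ \emph{$\delta$-bad} if $\lambda+\delta>1$ or
\[
\Psi(\lambda-\delta)-2\Psi(\lambda)+\Psi(\lambda+\delta)>\sigma^2\Psi(\lambda).
\]

\begin{lemma}\label{lem:bad}
The set of $\delta$-bad levels has measure $O(\delta\Lambda/\sigma)$.
\end{lemma}
\begin{proof}
Take a maximal set $\lambda_1<\dots<\lambda_s$ of bad levels in $[1/2,1-\delta]$ at mutual distances at least $\delta$. The measure is at most $(2s+1)\delta$, so it suffices to show $s=O(\Lambda/\sigma)$.

Let $x_j=\Psi(\lambda_j)\in[\eta,Q+\eta]$ and $y_j=\Psi(\lambda_j+\delta)-\Psi(\lambda_j)\ge0$. Monotonicity gives $x_{j+1}\ge x_j+y_j$. Badness and convexity give
\[
y_{j+1}\ge\Psi(\lambda_{j+1})-\Psi(\lambda_{j+1}-\delta)+\sigma^2x_{j+1}\ge y_j+\sigma^2x_j.
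\]
Hence $z_j=\sigma x_j+y_j$ satisfies $z_{j+1}\ge(1+\sigma)z_j$, and $z_1\ge\sigma\eta$. If $y_j<\sigma x_j$, then $z_j\le2\sigma(Q+\eta)$, which forces $j=O(\Lambda/\sigma)$. For all larger $j$ we have $x_{j+1}\ge(1+\sigma)x_j$, and this can happen only $O(\Lambda/\sigma)$ times.
\end{proof}

\section{Distributed algorithm}

To \emph{publish} a number means to deliver it to all servers; Section~\ref{sec:comm} explains how. Algorithm~\ref{alg:main} works in \emph{rounds}. For an unpublished latency the servers use a common pessimistic estimate $\bar c_{ki}\in[c_{ki},\cmax]$. Except in Theorem~\ref{thm:metric}, we simply take $\bar c_{ki}=\cmax$.

\begin{algorithm}[ht]
\DontPrintSemicolon
publish $n_k$, $\max_ic_{ki}$, and the function $\tilde h_k$ from Lemma~\ref{lem:pieces}\;
$w_{ki}\leftarrow2^{1-K}$ for all $i$\;
\For{$t=1,2,\dots$}{
let $b^t$ agree with $c$ on the published links and with $\bar c$ elsewhere\;
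for the functions $\tilde h_i$ and latencies $b^t$, compute an optimal assignment $r^t$, its cost $C_t$, and optimal prices $(u^t,p^t)$ as in Lemma~\ref{lem:dual}\;
\ForEach{$i$ with $u_k^t>p_i^t+c_{ki}$}{
select the link $(k,i)$ with probability $w_{ki}$, independently\;
$w_{ki}\leftarrow2w_{ki}$\;}
publish the latencies of the selected links and, if $t\le m$, the latency $c_{kt}$\;}
\caption{The program of server $k$, with parameters $\sigma$ and $e_d$.}\label{alg:main}
\end{algorithm}

All servers break ties by the same deterministic rule, so they compute the same assignments and prices. A link with $u_k^t>p_i^t+c_{ki}$ is \emph{violated} in round $t$, and $V_t$ is the set of these links. A published link is never violated again. Since $c\le b^{t+1}\le b^t$ and $h_i\le\tilde h_i$, and since all links are published within $m$ rounds,
\begin{equation}\label{eq:mono}
C(r^t)\le C_t,\qquad C_{t+1}\le C_t\le Q,\qquad C_{m+1}=\tPhi(1).
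\end{equation}
Thus every round yields a complete assignment, and a bound on $C_t$ holds for all later rounds too. From now on, $D_\lambda$ is formed with the functions $\tilde h_i$.

\subsection{Communication}\label{sec:comm}

Publishing is ordinary rumor spreading.

\begin{lemma}\label{lem:publish}
If the servers hold $X$ records of $O(1)$ numbers each, they can publish them in $O((X+m)\log m)$ expected steps. A sequence of publications, each depending on the earlier ones, needs no global clock, and the bounds add up.
\end{lemma}
\begin{proof}
The servers fill a sequence of tables with $m$ slots each. A publication starts with a table in which every server announces how many records it holds. This determines the owners of the slots in the next $\lceil X/m\rceil$ tables, which carry the records. A server fills its own slots as soon as it has complete copies of all earlier tables. Two servers that meet merge their copies of the first table that is incomplete at either of them.

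Start from the moment when all servers have all tables preceding a given one, and fix a slot. While $j$ servers know it, a step informs another with probability $q_j=2j(m-j)/(m(m-1))\ge2/m$. Let $z=(1-1/m)^{-1}$. The geometric waiting time $Y_j$ satisfies
\[
\E z^{Y_j}=\Bigl(1-\frac1{mq_j}\Bigr)^{-1}\le\exp\Bigl(\frac2{mq_j}\Bigr).
\]
These times are independent and $\sum_{j<m}2/(mq_j)\le2+2\ln m$. Summing over the $m$ slots, the time $Y$ to complete the table everywhere satisfies $\E z^Y\le\exp(2+3\ln m)$. As $\ln z\ge1/m$, Jensen's inequality gives $\E Y\le m(2+3\ln m)$.
\end{proof}

Next we show that the sampling rule selects few links, although the violated sets depend on the earlier samples. We state this abstractly because we use it twice.

\begin{lemma}\label{lem:sample}
Let all links start with weight $2^{1-K}$. In round $t$, let each link of a set $V_t$ be selected independently with probability equal to its weight, after which its weight doubles. Suppose that $V_t$ is determined by the past, contains no link selected earlier, and belongs to a fixed family $\mathcal V$. Then every link lies in at most $K$ of the sets $V_t$. The expected number of links selected in any one round is at most $m+\ln|\mathcal V|$.
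\end{lemma}
\begin{proof}
At its $K$-th appearance a link has weight $1$. It is then selected and never appears again.

Let $w^t(V)$ be the total weight of a set $V$ at the start of round $t$. For a fixed $V\in\mathcal V$, put $M_t(V)=\exp(w^t(V))$ if no link of $V$ was selected before round $t$, and $M_t(V)=0$ otherwise. Then
\[
\E[M_{t+1}(V)\mid\text{past}]=M_t(V)\prod_{(k,i)\in V\cap V_t}(1-w^t_{ki})\exp(w^t_{ki})\le M_t(V).
\]
The initial weights are at most $1/m$, so $\E M_t(V)\le\exp(m)$. No link of $V_t$ has been selected before, and therefore
\[
\exp(w^t(V_t))=M_t(V_t)\le\sum_{V\in\mathcal V}M_t(V).
\]
Jensen's inequality gives $\E\,w^t(V_t)\le m+\ln|\mathcal V|$. The left side is the expected number of selected links.
\end{proof}

\begin{corollary}\label{cor:steps}
In Algorithm~\ref{alg:main} every link is violated at most $K$ times. For each fixed $T$, all servers know $r^T$ after $O\bigl(m\log m\,(\Lambda/\sigma+T\log m)\bigr)$ expected steps.
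\end{corollary}
\begin{proof}
Let $\mathcal V$ consist of the sets $\{(k,i):u_k-p_i>c_{ki}\}$ for $(u,p)\in\mathbb R^{2m}$. Lowering all $u_k$ slightly preserves such a set and moves the point off the $m^2$ hyperplanes $u_k-p_i=c_{ki}$. These hyperplanes cut $\mathbb R^{2m}$ into at most $\sum_{j\le2m}\binom{m^2}j\le(m^2+1)^{2m}$ regions, so $\ln|\mathcal V|=O(m\log m)$. By Lemma~\ref{lem:sample}, a round publishes $O(m\log m)$ records in expectation. The initialization publishes $O(m\Lambda/\sigma)$ records. The records do not depend on which pairs meet, so Lemma~\ref{lem:publish} gives the bound.
\end{proof}

The same count shows that after $T$ rounds a server stores $O(m\Lambda/\sigma+Tm\log m)$ published numbers in expectation.

\subsection{Convergence}

We now bound the number of rounds. The first two estimates hold for every outcome of the random choices.

\begin{lemma}\label{lem:average}
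For every $T\ge1$ and every assignment $r$ with loads $l_i$,
\[
C_T\le\sum_i\tilde h_i(l_i)+\sum_{k,i}c_{ki}r_{ki}+\frac KT\sum_{k,i}(\bar c_{ki}-c_{ki})r_{ki}.
\]
\end{lemma}
\begin{proof}
The prices of round $t$ are feasible for the matrix that equals $\bar c$ on $V_t$ and $c$ elsewhere. By Lemma~\ref{lem:dual}, $C_t=D_1(u^t,p^t)$ is at most the cost of $r$ under this matrix and the functions $\tilde h_i$. Average over $t\le T$, using $C_T\le C_t$ and the fact that each link lies in at most $K$ sets $V_t$.
\end{proof}

Averaging gives an error proportional to $1/T$. Sorting gives the following estimate, which is the core of the paper.

\begin{theorem}\label{thm:midpoint}
There is an absolute constant $\tau\ge1$ such that for every $\delta\in(0,1]$ and every $t\ge T_\delta:=\lceil\tau K\Lambda^2/\delta\rceil$,
\[
C_t\le\frac{\tPhi(1-\delta)+\tPhi(1+\delta)}2+\eta.
\]
\end{theorem}
\begin{proof}
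We may assume $\tPhi(1+\delta)<\infty$. Define $A\ge0$ and $N^*$ by $\tPhi(1\pm\delta)=A\pm\delta N^*$, and put
\[
s=\Bigl\lceil\frac4\delta\ln\Bigl(1+\frac{2Q}\eta\Bigr)\Bigr\rceil,\qquad W=2K(s+1).
\]
We claim that if $G:=C_a-A>\eta$ in some round $a$, then $C_{a+W}-A\le\frac34G$. The theorem follows, because $C_t$ is non-increasing, $C_1-A\le Q$ and $W=O(K\Lambda/\delta)$.

Suppose that the claim fails. Sort the prices of the rounds $a,\dots,a+W-1$, and write
\[
N_j=\sum_kn_ku_k^{(j)},\qquad Z_j=D_1(u^{(j)},p^{(j)}).
\]
The price bounds of Lemma~\ref{lem:dual} give $0\le N_1\le\dots\le N_W\le Q$. We will show that the $N_j$ grow too fast to fit in this interval.

First we show that most $Z_j$ are large. The prices of all these rounds are feasible for $b^a$. By Lemma~\ref{lem:sort}, so is each pair $(u^{(j)},p^{(j)})$, and hence $Z_j\le C_a$. The same lemma and the failure of the claim give
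\[
\sum_{j=1}^W(C_a-Z_j)=\sum_{t=a}^{a+W-1}(C_a-C_t)<\frac{WG}4.
\]
The terms on the left are non-negative, so fewer than $W/2$ of them are at least $G/2$. Thus more than $K(s+1)$ indices $j$ satisfy $Z_j-A>G/2>\eta/2$. Call these indices \emph{good}.

Next we use the true latencies. Each link is violated at most $K$ times. By Lemma~\ref{lem:sort}, for $j>K$ the shifted pair $(u^{(j-K)},p^{(j)})$ is feasible for $c$. Feasibility does not depend on the demand, so Lemma~\ref{lem:dual} applies at both levels $1\pm\delta$:
\[
(1\pm\delta)N_{j-K}-N_j+Z_j=D_{1\pm\delta}(u^{(j-K)},p^{(j)})\le A\pm\delta N^*.
\]
Together these inequalities say that $N_j-N_{j-K}\ge Z_j-A+\delta|N_{j-K}-N^*|$. For a good $j>K$ we conclude that
\[
N_j\ge N_{j-K}+g(N_{j-K}),\qquad\text{where }g(x)=\frac\eta2+\delta|x-N^*|.
\]
The function $g$ is $1$-Lipschitz, so it is at most $2g(x)$ on $[x,x+g(x)]$. Therefore
\begin{equation}\label{eq:half}
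\int_{N_{j-K}}^{N_j}\frac{dx}{g(x)}\ge\frac12\qquad\text{for every good }j>K.
\end{equation}

More than $Ks$ good indices exceed $K$, so more than $s$ of them lie in one residue class modulo $K$. Their intervals $[N_{j-K},N_j]$ have disjoint interiors. Adding~\eqref{eq:half} over them, we get
\[
\frac s2<\int_0^Q\frac{dx}{g(x)}\le2\int_0^Q\frac{dy}{\eta/2+\delta y}=\frac2\delta\ln\Bigl(1+\frac{2\delta Q}\eta\Bigr)\le\frac s2,
\]
a contradiction.
\end{proof}

The algorithm does not know $\delta$, so we may choose it separately for each instance. For smooth functions this gives our improvement of~\eqref{eq:old}.

\begin{theorem}\label{thm:smooth}
Let every $h_i$ be twice differentiable with $h_i''\le L$; for the load functions of~\cite{SR14} one can take $L=2U_1+\lmax U_2$. Let $\gamma\ge0$ be such that the loads of some optimal assignment satisfy $(1+\gamma)l_i^*\le\lmaxi$ for all $i$. With the convention $1/0=\infty$, put
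\[
\kappa=1+\frac{L\,\ltot\min(\lmax,\ltot)}{e_d},\qquad B=\min\Bigl\{m,\ \frac1\gamma,\ \frac{\cmax\ltot}{e_d}\Bigr\}.
\]
Algorithm~\ref{alg:main} with $\sigma=1/(2\sqrt\kappa)$ reaches error $e_d$ in an expected number of steps that is
\[
O\bigl(m\,(\sqrt\kappa+B)\,\Lambda^2\log^3m\bigr).
\]
\end{theorem}
\begin{proof}
Let $r^*$ be that optimal assignment and $S=\sum_i(l_i^*)^2$. Then $S\le\ltot\min(\lmax,\ltot)$, so $\sigma^2LS\le e_d/4$. By Lemma~\ref{lem:pieces}, the cost of $r^*$ under the functions $\tilde h_i$ is at most $\Phi(1)+e_d/2$. Hence $m+1$ rounds suffice by~\eqref{eq:mono}, and $1+\lceil2K\cmax\ltot/e_d\rceil$ rounds suffice by Lemma~\ref{lem:average}.

Now let $\gamma>0$ and $\delta=\min(\sigma,\gamma)\le1/2$. The matrices $(1\pm\delta)r^*$ are assignments at the levels $1\pm\delta$. Their average communication cost equals that of $r^*$. By Lemma~\ref{lem:pieces} and Taylor's theorem,
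\[
\frac{\tilde h_i((1-\delta)l_i^*)+\tilde h_i((1+\delta)l_i^*)}2\le h_i(l_i^*)+\Bigl(\frac{\delta^2}2+\sigma^2(1+\delta^2)\Bigr)L(l_i^*)^2+\frac\eta m.
\]
The expression in the large parentheses is at most $2\sigma^2$. Theorem~\ref{thm:midpoint} thus gives, for $t\ge T_\delta$,
\[
C_t\le\Phi(1)+2\sigma^2LS+2\eta\le\Phi(1)+e_d.
\]
The smallest of the three round counts is $O(K\Lambda^2(\sqrt\kappa+B))$. Apply Corollary~\ref{cor:steps}.
\end{proof}

For comparison, let $L=2U_1+\lmax U_2$ and $e_d\le\min(e_i,L\ltot^2)$. The expression in~\eqref{eq:old} is then $\Omega(m^3\kappa)$. Up to logarithms, Theorem~\ref{thm:smooth} gains a factor of at least $m\sqrt\kappa$, and of at least $m^2\sqrt\kappa$ when $\gamma$ is a positive constant.

We now drop smoothness. By Lemma~\ref{lem:bad}, the optimal cost still behaves like a smooth function at most demand levels.

\begin{theorem}\label{thm:typical}
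Fix any instance of the model of Section~\ref{sec:model}, and let $\epsilon\in(0,1]$. Draw $\lambda$ uniformly from $[1/2,1]$ and run Algorithm~\ref{alg:main} on the local loads $\lambda n$, with $\sigma=\sqrt\epsilon/2$. It reaches cost $(1+\epsilon)\Phi(\lambda)+e_d$ in
\[
O\Bigl(\frac m{\sqrt\epsilon}\,\Lambda^3\log^4m\Bigr)
\]
steps, in expectation over $\lambda$ and the execution.
\end{theorem}
\begin{proof}
Neither $Q$ nor the functions $\tilde h_i$ depend on $\lambda$. Suppose that $\lambda$ is not $\delta$-bad. Apply Theorem~\ref{thm:midpoint} to the loads $\lambda n$ with the parameter $\delta/\lambda\in[\delta,1]$. For $t\ge T_\delta$ we obtain, using~\eqref{eq:tphi},
\[
C_t\le\frac{\Psi(\lambda-\delta)+\Psi(\lambda+\delta)}2\le\Bigl(1+\frac{\sigma^2}2\Bigr)\bigl((1+\sigma^2)\Phi(\lambda)+2\eta\bigr)\le(1+\epsilon)\Phi(\lambda)+e_d.
\]
By~\eqref{eq:mono}, the last bound also holds for every $\lambda$ from round $m+1$ on, and $m+1\le T_{2^{-K-1}}$. Trying $\delta=2^{-1},\dots,2^{-K}$ in turn, we see that
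\[
T(\lambda)=T_{1/2}+\sum_{j=1}^K\mathbf 1[\lambda\text{ is }2^{-j}\text{-bad}]\;T_{2^{-j-1}}
\]
rounds suffice. By Lemma~\ref{lem:bad}, the $j$-th summand has expectation $O(2^{-j}\Lambda/\sigma)\cdot O(2^jK\Lambda^2)$. Hence $\E\,T(\lambda)=O(K^2\Lambda^3/\sigma)$. Apply Corollary~\ref{cor:steps} for each $\lambda$ and average.
\end{proof}

Finally, we remove the averaging over $\lambda$ for latencies that resemble distances. Call them \emph{$\beta$-metric} if $d_{ki}\le c_{ki}\le\beta d_{ki}$ for some metric $d$, in which zero distances are allowed. The servers know $\beta\ge1$ but not $d$. Following Becker et al.~\cite{BFKL}, we first publish a spanner as a coarse map of the network. We use the theorem of Alth\"ofer et al.~\cite{ADDJS}: every undirected graph on $m$ vertices with non-negative lengths has a subgraph with $O(m^{1+1/K})$ edges that preserves distances within a factor $2K-1$. For our $K$, this is $O(m)$ edges.

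\begin{lemma}\label{lem:spanner}
For $\beta$-metric latencies, the servers can compute in $O(m\log^3m)$ expected steps a common estimate with $c_{ki}\le\bar c_{ki}\le\min(\cmax,2K\beta c_{ki})$ for all links.
\end{lemma}
\begin{proof}
View each link $(k,i)$ as an undirected edge of length $c_{ki}$. Run the sampling rule of Lemma~\ref{lem:sample} for $K+1$ rounds, with its own weights, and publish the selected links. In round $t$, all servers compute the same spanner $H_t$ of the published edges, and $V_t$ consists of the links with $\dist_{H_t}(k,i)>2Kc_{ki}$. No published link lies in $V_t$. This set is determined by the $O(m)$ links of $H_t$, so $\ln|\mathcal V|=O(m\log m)$. Lemmas~\ref{lem:publish} and~\ref{lem:sample} give the number of steps.

Each link lies outside $V_t$ in at least one round. Hence the graph $H$ of all published edges satisfies $\dist_H(k,i)\le2Kc_{ki}$. The triangle inequality gives $\dist_H(k,i)\ge d_{ki}\ge c_{ki}/\beta$. The servers learn $\cmax$ from one more publication and take $\bar c_{ki}=\min(\cmax,\beta\dist_H(k,i))$.
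\end{proof}

\begin{theorem}\label{thm:metric}
Fix any instance of the model of Section~\ref{sec:model} with $\beta$-metric latencies, and let $\epsilon\in(0,1]$. Algorithm~\ref{alg:main}, with $\sigma=\sqrt\epsilon$ and the estimate of Lemma~\ref{lem:spanner}, reaches cost $(1+\epsilon)\Phi(1)+e_d$ in an expected number of steps that is
\[
O\Bigl(\frac{\beta m\log^4m}\epsilon+\frac{m\Lambda\log m}{\sqrt\epsilon}\Bigr).
\]
If each $h_i$ is described by $O(1)$ numbers and is published in place of $\tilde h_i$, then cost $(1+\epsilon)\Phi(1)$ is reached in $O(\beta m\log^4m/\epsilon)$ expected steps.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:average} to an optimal assignment $r^*$, with $T=\lceil2K^2\beta/\epsilon\rceil$. Together with Lemma~\ref{lem:pieces} it gives
\[
C_T\le\sum_i\tilde h_i(l_i^*)+(1+\epsilon)\sum_{k,i}c_{ki}r^*_{ki}\le(1+\epsilon)\Phi(1)+\eta.
\]
Corollary~\ref{cor:steps} bounds the number of steps. If the $h_i$ are published exactly, then $\eta$ disappears and the initialization publishes only $O(m)$ records.
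\end{proof}

\subsection{Comparison with pairwise balancing}

We end by showing that a change of algorithm was necessary.

\begin{proposition}\label{prop:mine}
Let $m$ be divisible by $3$ and let $a\in(0,1]$. There is an instance with $n_k=1$, $f_i(l)=l/2$, capacities $4$ and $\cmax=6$, and an initial assignment of error $am$, from which MinE needs at least $m(m-1)/(6a)$ expected steps to halve the error. If the capacities are lowered to $1$, MinE never leaves this assignment.
\end{proposition}
\begin{proof}
Split the servers into cyclically ordered triples, and let $k^+$ and $k^-$ be the successor and predecessor of $k$. Set $c_{kk}=0$ and $c_{kk^+}=a$, and give all other links latency $6$. Keeping all requests at home is optimal, since it equalizes the loads at no communication cost. Initially all requests of $k$ are on $k^+$, so the error is $am$.

By induction, MinE never uses a link of latency $6$. Indeed, before a step all loads are at most $2$. After it, the two marginal processing times $h_i'(l)=l$ therefore differ by at most $4$, while undoing a move to such a link saves at least $5$ per request. So only steps inside a triple change anything.

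Let $x_k$ be the load that $k$ keeps at home, so that $l_k=x_k+1-x_{k^-}$. A step on $\{k,k^+\}$ can change only $x_k$. The derivative of the cost in $x_k$ is $l_k-l_{k^+}-a$, so the step sets
\[
x_k=\min\bigl\{1,\ (x_{k^-}+x_{k^+}+a)/2\bigr\}.
\]
The largest $x_k$ in the triple grows by at most $a/2$. After a total of $s$ steps inside triples we thus have $\sum_kx_k\le3as/2$. The error is at least $a\sum_k(1-x_k)$, so halving it requires $s\ge m/(3a)$. A step falls inside a triple with probability $2/(m-1)$, which gives the bound.

With capacities $1$, a step can only swap equal amounts of requests. In the initial assignment, one direction of any swap costs $6-a$ per request and the other saves at most $a$. No swap is made.
\end{proof}

On the first instance $\gamma=3$ and $\kappa=O(1/a)$, so Theorem~\ref{thm:smooth} gives $\tO(m/\sqrt a)$ steps. The second instance shows that~\eqref{eq:old}, if read as a bound for arbitrary initial assignments, needs an assumption that excludes binding capacities. Theorem~\ref{thm:smooth} covers this case too.

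\section{Conclusions}

We reduced the number of random pairwise exchanges needed to balance geographically distributed servers. For smooth load functions with spare capacity at the optimum, the bound drops from cubic to near-linear in $m$, and from $1/e_d^2$ to $1/\sqrt{e_d}$ in the accuracy. Without smoothness or spare capacity, near-linear bounds for relative error hold on average over the demand level, and at every feasible demand when the latencies are nearly metric.

Three questions remain open. We do not know whether $\tO(m/\sqrt\epsilon)$ steps suffice at every demand level, even for metric latencies. We do not know whether our rates can be attained with $\tO(m)$ memory per server. Finally, it would be useful to combine them with the ability of MinE to make progress while some servers are unavailable.

\begin{thebibliography}{99}\small
\bibitem{ALPZ} S.~Ahmadian, A.~Liu, B.~Peng, M.~Zadimoghaddam. Distributed load balancing: a new framework and improved guarantees. \emph{ITCS}, 2021.
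\bibitem{ADDJS} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.} 9, 1993.
\bibitem{Ass} S.~Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. \emph{SOSA}, 2024. arXiv:2307.02968.
\bibitem{BMW} S.~Balseiro, V.~Mirrokni, B.~Wydrowski. Load balancing with network latencies via distributed gradient descent. arXiv:2504.10693.
\bibitem{BFKL} R.~Becker, S.~Forster, A.~Karrenbauer, C.~Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. arXiv:1607.05127.
\bibitem{BGW} A.~Bernstein, A.~Gupta, Z.~Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075.
\bibitem{Cla} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{FdV} S.~Forster, T.~de Vos. The Laplacian paradigm in the broadcast congested clique. arXiv:2205.12059.
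\bibitem{GKZ} C.~Grunau, R.~Kyng, G.~Zuzic. Acceleration for distributed transshipment and parallel maximum flow. arXiv:2511.06581.
\bibitem{HSS} K.~Hinnenthal, C.~Scheideler, M.~Struijs. Fast distributed algorithms for LP-type problems of bounded dimension. arXiv:1904.10706.
\bibitem{NNG} I.~Necoara, Yu.~Nesterov, F.~Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. arXiv:1504.06340.
\bibitem{NP} I.~Necoara, A.~Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. arXiv:1302.3074.
\bibitem{OV} \'E.~Objois, A.~Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348.
\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48, 1992.
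\bibitem{RT} T.~Roughgarden, \'E.~Tardos. How bad is selfish routing? \emph{J. ACM} 49, 2002.
\bibitem{SS} L.~Shapley, M.~Shubik. The assignment game I: the core. \emph{Int. J. Game Theory} 1, 1971.
\bibitem{SR13} P.~Skowron, K.~Rzadca. Network delay-aware load balancing in selfish and cooperative distributed systems. arXiv:1212.0421.
\bibitem{SR14} P.~Skowron, K.~Rzadca. We are impatient: algorithms for geographically distributed load balancing with (almost) arbitrary load functions. arXiv:1402.2090.
\end{thebibliography}

\end{document}
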